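# List Covers and Sample Compression: A Sharp Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

If a class has a bounded $k$-list sample compression scheme, then on any $n$ points it can be covered by polynomially many $k$-list functions. Earlier separations between learning and compression rest on this implication. We ask about its converse: how small must the covers be before they force a compression scheme?

Polynomial size is not enough. We construct a $2$-list learnable class of total functions over three labels that has $2$-list covers of size $n+1$ and no bounded $2$-list compression scheme. For partial concept classes we find the exact threshold. If $k$-list covers grow with exponent less than $1-\log_{k+1}k$, then the class is $k$-list compressible, and there is an incompressible class whose exponent equals this number. For covers by ordinary functions the threshold is sharp to a single function: $kn$ functions force $k$-list compression, and $kn+1$ do not.

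The construction starts from a hat-guessing game on a digraph with no short cycles. A Ramsey argument then makes the class locally tree-like while keeping it hard to compress.

## 1 Introduction

A list predictor answers each query with a few labels, and is correct if the true label is among them. A list sample compression scheme keeps a bounded number of examples from a sample and rebuilds from them a list predictor that is correct on the whole sample. Compression implies learnability [LW86], and for total binary classes the two are equivalent [MY16].

The equivalence fails for partial concept classes [AHHM21] and for classes with infinitely many labels [Pab24]. Hanneke, Moran and Waknine [HMW24] showed that for list prediction it fails already with three labels. Pabbaraju [Pab26a, Pab26b] has since obtained lower bounds of the optimal logarithmic order for multiclass compression.

All of these lower bounds use the same obstruction. A bounded scheme has only polynomially many outputs on $n$ points and finitely many labels, and these outputs cover the class. It therefore suffices to find a class that needs superpolynomial covers. In [HMW24], having polynomial covers is singled out under the name *coverability*. In this work we ask how much of compressibility this counting condition captures.

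### 1.1 Our Contribution

Let $\mathtt C_{\mathcal F}(n,\ell)$ be the number of $\ell$-list functions needed to cover a class $\mathcal F$ on the worst set of $n$ points. Formal definitions appear in Section 2.

#### 1.1.1 Coverability versus Compressibility

A compression scheme supplies covers for all finite sets through one common rule. Coverability allows a separate choice on each set.

> *Is every $k$-list coverable class $k$-list compressible?*

The answer is no, even for three labels and covers of linear size.

**Theorem 1 (Coverability vs. Compressibility).** *There is a total concept class $\mathcal C$ over the labels $\{0,1,2\}$ such that:*

- *$\mathcal C$ is $2$-list PAC learnable, and $\mathtt C_{\mathcal C}(n,2)\le n+1$ for every $n$.*
- *$\mathcal C$ is not $2$-list compressible.*

#### 1.1.2 The Threshold

Covers of bounded size do imply compressibility, so there is a transition somewhere.

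> *At what growth rate do covers stop forcing compression?*

We answer this for partial concept classes, the generality in which [HMW24] define covering size. For $1\le \ell\le k$ put
$$\alpha(k,\ell)=1-\log_{k+1}\ell .$$

**Theorem 2 (Below the Threshold).** *Let $\mathcal F$ be a partial or total class over any label space, and let $1\le\ell\le k$. Suppose that for at least one $n\geq 1$,*
$$\mathtt C_{\mathcal F}(n,\ell)<(n/2)^{\alpha(k,\ell)}\qquad\text{or}\qquad \mathtt C_{\mathcal F}(n,1)\le kn .$$
*Then $\mathcal F$ has a $k$-list sample compression scheme of size at most $\log_{k+1}(kn+1)$.*

Theorem 2 follows quickly from known facts about online learning. Our main result is that no other method of compression can do better. One class shows this for all $\ell$ simultaneously.

**Theorem 3 (At the Threshold).** *For every $k\ge1$ there is a partial class $\mathcal F_k$ over $k+1$ labels such that:*

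1. *$\mathcal F_k$ is $1$-list PAC learnable.*
2. *$\mathtt C_{\mathcal F_k}(n,1)=kn+1$ for every $n$.*
3. *$\mathtt C_{\mathcal F_k}(n,\ell)=n^{\alpha(k,\ell)+o(1)}$ for every $1\le \ell\le k$.*
4. *$\mathcal F_k$ is not $k$-list compressible.*

For example, the critical exponent for $2$-list covers and $2$-list compression is $1-\log_32\approx0.369$.

The closest earlier work concerns binary partial classes. Alon, Hanneke, Holzman and Moran [AHHM21] asked whether polynomial covers imply a disambiguation of finite VC dimension. Cheung, Hatami, Hatami and Hosseini [CHHH23] showed that they do not, and Moran, Shlimovich and Yan [MSY26] gave a simpler and sharper example. Both examples have finite Littlestone dimension, so both are compressible. A disambiguation of finite VC dimension yields a compression scheme [MY16]. The case $k=1$ of Theorem 3 thus rules out a weaker conclusion, and does so at the smallest possible growth rate.

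Completing $\mathcal F_k$ to a total class costs one place in the list.

**Theorem 4 (Total Classes).** *For every $k\ge2$ there is a total class $\mathcal C_k$ over $k+1$ labels that is $2$-list PAC learnable, is not $k$-list compressible, and satisfies*
$$\mathtt C_{\mathcal C_k}(n,2)\le (k-1)n+1,\qquad \mathtt C_{\mathcal C_k}(n,\ell)\le n^{\alpha(k-1,\ell-1)+o(1)}\quad(2\le \ell\le k).$$

This strengthens Theorems 1 and 2 of [HMW24]. The classes there have superpolynomial covers, and their number of labels is exponential in $k$. Here $k+1$ labels are used, which is the minimum possible. We do not determine the exact threshold among total classes alone; see Section 5.

**Organization.** Section 2 contains the definitions and Section 3 outlines the argument. The proofs are in Section 4, and Section 5 lists open questions.

## 2 Basic Definitions

### 2.1 Learning and Covering

A *partial concept* is a map $c:\mathcal X\to\mathcal Y\cup\{\star\}$. Its support is $\operatorname{supp}(c)=c^{-1}(\mathcal Y)$, and it is *total* if its support is $\mathcal X$. A sample is a finite sequence in $\mathcal X\times\mathcal Y$. It is *realizable* by a class $\mathcal F$ if some $c\in\mathcal F$ satisfies $c(x)=y$ for all its examples $(x,y)$.

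An *$\ell$-list function* $h$ assigns to each point a set of at most $\ell$ labels. It is correct on $(x,y)$ if $y\in h(x)$. A class is *$\ell$-list PAC learnable* if some rule that outputs $\ell$-list functions has expected error tending to zero, uniformly over all distributions whose samples are almost surely realizable.

**Definition (Covering Size).** A list function $h$ *covers* $c$ on a set $X$ if $c(x)\in h(x)$ for all $x\in X\cap\operatorname{supp}(c)$. We let $\mathtt C_{\mathcal F}(n,\ell)$ be the least $M$ such that, for every set $X$ of at most $n$ points, there are $M$ $\ell$-list functions with every $c\in\mathcal F$ covered on $X$ by one of them. The class is *$\ell$-list coverable* if this number is bounded by a polynomial in $n$.

### 2.2 List Sample Compression

**Definition (Compressibility).** A *$k$-list sample compression scheme of size $d$* for $\mathcal F$ is given by a map $\rho$. Its input is a sequence $S'$ of at most $d$ examples and a string $b$ of at most $d$ bits, and its output is a $k$-list function. For every realizable sample $S$ there must be a sequence $S'$ of examples from $S$ and a string $b$ such that $\rho(S',b)$ is correct on all of $S$. The class is *$k$-list compressible* if it has such a scheme for some finite $d$.

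The definition in [HMW24] has no string $b$. Allowing it strengthens our lower bounds, and the scheme in Theorem 2 does not use it.

### 2.3 Combinatorial Dimensions

Consider a complete $(k+1)$-ary tree in which each internal node carries a point and its outgoing edges carry distinct labels. The tree is *shattered* by $\mathcal F$ if the sample along every root-to-leaf path is realizable. The *$k$-Littlestone dimension* $\mathtt{LD}_k(\mathcal F)$ is the supremum of the depths of shattered trees [MSTY23]. We set $\mathtt{LD}_k(\emptyset)=-1$.

## 3 Technical Overview

An incompressible class shatters $(k+1)$-ary trees of every depth. A tree of depth $t$ has $(k+1)^t$ paths, and an $\ell$-list function is correct on at most $\ell^t$ of them. This gives Theorem 2 and explains the exponent.

For Theorem 3 we need an incompressible class that is hardly more difficult to cover than such a tree. There are three steps.

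1. **A finite hard class.** Each concept colors the hats of some players. A point is the view of one player, and its label is that player's own color. Any $d$ players are all unable to see some large group of others, which rules out compression of size $d$.

2. **Making it locally tree-like.** We replace each point by many copies and each concept by many overlapping copies. The overlaps are rich enough that a scheme for the new class gives a scheme for the old one. Yet on any $L$ points they can be arranged along a tree. We take $L$ much larger than the number of original concepts, so sets of more than $L$ points are trivial to cover.

3. **Covering tree-like classes.** A tree arrangement, together with the fact that two concepts disagree at most once, gives the bound $kn+1$. To reach the exponent $\alpha(k,\ell)$ we also require that the relation "cannot see" has no short cycles. We then cut the tree into pieces $B$ times smaller and pay a factor $O(B^{\alpha(k,\ell)})$ at the cuts. The constant in this bound becomes negligible as $B$ grows.

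The count in Step 1 is the acyclic-subgraph bound from index coding [BBJK11], applied to digraphs of Anbalagan et al. [AHL+15]. Step 2 adapts the partite construction of Nešetřil and Rödl [NR89], in the iterated form of Hubička and Nešetřil [HN19]. What is new is their use to separate covering from compression, and the covering bounds in Step 3.

## 4 Sample Compression Proofs

### 4.1 Small Covers Imply Compressibility

The following lemma combines the online list learner of [MSTY23] with the usual conversion of a mistake bound into a compression scheme [FW95].

**Lemma 5.** *If $\mathtt{LD}_k(\mathcal F)=d<\infty$, then $\mathcal F$ has a $k$-list compression scheme of size $d$.*

*Proof.* Given a realizable $S'$, let $\mathcal V$ be the set of concepts realizing it, and let $\mathcal V_{x,y}=\{c\in\mathcal V:c(x)=y\}$. Put
$$\rho(S')(x)=\{y:\mathtt{LD}_k(\mathcal V_{x,y})=\mathtt{LD}_k(\mathcal V)\}.$$
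This set has at most $k$ elements. Otherwise we could join $k+1$ shattered trees under a root carrying $x$ and exceed $\mathtt{LD}_k(\mathcal V)$.

To compress $S$, start with $S'$ empty and keep adding an example of $S$ on which $\rho(S')$ is wrong. Each addition lowers $\mathtt{LD}_k(\mathcal V)$, and $\mathcal V$ stays nonempty. So there are at most $d$ additions. ∎

*Proof of Theorem 2.* A tree of depth $t$ has $((k+1)^t-1)/k$ internal nodes. Let $\theta=\log_{k+1}(kn+1)$.

Suppose a tree of depth $t=\lfloor\theta\rfloor$ is shattered. It involves at most $n$ points, and an $\ell$-list function is correct on at most $\ell^t$ of its paths. Writing $\alpha=\alpha(k,\ell)$, we get
$$\mathtt C_{\mathcal F}(n,\ell)\ge\Big(\frac{k+1}{\ell}\Big)^t=(k+1)^{\alpha t}\ge\Big(\frac{kn+1}{k+1}\Big)^{\alpha}\ge (n/2)^\alpha .$$

Suppose a tree of depth $\lceil\theta\rceil$ is shattered. Prune it to a tree with exactly $n$ internal nodes, each keeping its $k+1$ children. There are $kn+1$ leaves, and no $1$-list function is correct on the paths to two of them. Hence $\mathtt C_{\mathcal F}(n,1)\ge kn+1$.

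Either hypothesis therefore gives $\mathtt{LD}_k(\mathcal F)<\theta$, and Lemma 5 applies. ∎

### 4.2 Impossibility Results at the Threshold

From now on $k\geq1$ is fixed and $\mathcal Y=\{0,\dots,k\}$.

#### 4.2.1 Technical Background

We use two published results.

**Dominated digraphs** ([AHL+15, Theorem 4.4], with the arcs reversed). *For all $d,R\geq 1$ there is a finite nonempty digraph with no directed cycle of length at most $R$ in which every set of at most $d$ vertices has a common out-neighbor.*

**The Hales–Jewett theorem** [HJ63]. For a finite nonempty alphabet $\Sigma$, a *line* is a word $\lambda\in(\Sigma\cup\{*\})^N$ with at least one $*$. Write $\lambda[a]$ for the word obtained by replacing every $*$ with $a$. *For every $\Sigma$ and $r$ there is $N\ge1$ such that every $r$-coloring of $\Sigma^N$ is constant on $\{\lambda[a]:a\in\Sigma\}$ for some line $\lambda$.*

**Complexes and join trees.** A *complex* $\Delta$ is a family of subsets, called faces, of a finite vertex set. It contains all singletons and is closed under taking subsets. We write $\Delta[X]$ for the complex of faces contained in $X$. A *homomorphism* is a map on vertices that sends every face injectively onto a face.

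A *join tree* is a finite tree with a set $\beta_t$ at each node $t$, such that for each element $x$ the nodes with $x\in\beta_t$ form a subtree. A complex is *tree-like* if it has a join tree whose sets are faces and every face lies in one of these sets. If $\Delta$ is tree-like, so is $\Delta[X]$.

Root a join tree, and let $\operatorname{top}(x)$ be the highest node whose set contains $x$. We will use the following fact.

> $(\dagger)$ If $x,x'\in\beta_t$ and $\operatorname{top}(x')$ is no deeper than $\operatorname{top}(x)$, then $x'\in\beta_{\operatorname{top}(x)}$.

It holds because $\operatorname{top}(x)$ lies on the path from $t$ to $\operatorname{top}(x')$.

#### 4.2.2 A Hat-Guessing Class

Let $G$ be a loopless digraph on a finite set $V$ of players. An arc $u\to v$ means that $u$ cannot see the hat of $v$. No player sees their own hat. For a coloring $y\in\mathcal Y^V$, the *view* of $u$ is
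$$x_u(y)=\big(u,\ (y_v)_{v\ne u,\ u\not\to v}\big).$$
The *hat class* $\mathcal H$ of $G$ has the set of all views as its domain. It has one concept $c_y$ for each coloring, given by $c_y(x_u(y))=y_u$ for $u\in V$ and by $\star$ elsewhere. Thus each support contains exactly one point of each player. Directly from the definition,
$$u\ne v,\quad x_u(y)=x_u(y'),\quad y_v\ne y'_v\qquad\Longrightarrow\qquad u\to v. \tag{1}$$

**Lemma 6.** *For all $d,R\geq1$ there is a digraph $G$ with no directed cycle of length at most $R$ whose hat class has no $k$-list compression scheme of size $d$.*

*Proof.* Let $G_0$ be a dominated digraph for $d$ and $R$, with vertex set $V_0$. Choose $t$ so large that
$$(|V_0|t+1)^d\,2^{d+1}\Big(\frac{k}{k+1}\Big)^t<1. \tag{2}$$
Let $V=V_0\times[t]$. Put $(u,i)\to(v,j)$ if $u\to v$ in $G_0$, or if $u=v$ and $i<j$. A directed cycle cannot stay inside one block $\{v\}\times[t]$. It therefore projects to a nontrivial closed walk in $G_0$, and its length exceeds $R$.

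Suppose $\rho$ is a scheme of size $d$, and let $S_y=((x_u(y),y_u))_{u\in V}$. Fix a sequence of at most $d$ players and a string $b$. Call $y$ *successful* if $\rho$, applied to $b$ and the examples of these players in $S_y$, is correct on $S_y$.

Choose $v\in V_0$ to be a common out-neighbor of the first coordinates of these players. None of the players belongs to the block $\{v\}\times[t]$ or sees any hat in it. Now fix the colors outside this block. This fixes the input of $\rho$, and hence its output $h$.

Inside the block, player $(v,i)$ sees only the players $(v,j)$ with $j<i$. Once their colors are chosen, success restricts the color of $(v,i)$ to a known list of at most $k$ labels. So at most a $(k/(k+1))^t$ fraction of all colorings are successful.

There are at most $(|V|+1)^d2^{d+1}$ choices of players and string. By (2), some $y$ is unsuccessful for all of them, a contradiction. ∎

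#### 4.2.3 Locally Tree-Like Lifts

The next lemma is the form of the iterated partite construction [NR89, HN19] that we need. We give a full proof.

**Lemma 7.** *For every complex $\Delta$ and all $r,L\ge1$, there are a complex $\Delta'$ and a homomorphism $\pi:\Delta'\to\Delta$ with the following properties.*

*(a) For every $r$-coloring $\gamma$ of the nonempty faces of $\Delta'$, there is a coloring $\chi$ of the nonempty faces of $\Delta$ such that each face of $\Delta$ is the image of a face $\sigma$ satisfying $\gamma(\tau)=\chi(\pi(\tau))$ for all nonempty $\tau\subseteq\sigma$.*

*(b) For every set $X$ of at most $L$ vertices, the map $\pi:\Delta'[X]\to\Delta$ is a composition of homomorphisms $\Delta'[X]\to\Theta\to\Delta$ with $\Theta$ tree-like.*

*Proof.* We use induction on $L$. For $L=1$ take the identity map. Suppose $\pi_Q:Q\to\Delta$ works for $L$.

A *picture* is a complex $P$ with a homomorphism $q:P\to Q$ such that every face of $Q$ is the image of a face of $P$. Call a vertex set $X$ of $P$ *tame* if $\pi_Q\circ q:P[X]\to\Delta$ factors through a tree-like complex. Let $P_0$ be the disjoint union of one simplex for each nonempty face of $Q$. It is a tree-like picture, so all its vertex sets are tame.

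**One step.** Let $P$ be a picture in which all sets of size at most $L+1$ are tame, and let $A$ be a nonempty face of $Q$. Let $\Sigma$ be the set of faces of $P$ with image $A$. For $a\in\Sigma$ and $x\in A$, write $a(x)$ for the vertex of $a$ that maps to $x$. Take $N$ from the Hales–Jewett theorem for $\Sigma$ and $r$.

For each line $\lambda$, define an injection $e_\lambda$ on the vertices of $P$ as follows.

- If $q(z)\notin A$, then $e_\lambda(z)$ is a new vertex $(\lambda,z)$, called *private*.
- If $q(z)\in A$, then $e_\lambda(z)=(z_1,\dots,z_N)$, where $z_i=z$ if $\lambda_i=*$ and $z_i=\lambda_i(q(z))$ otherwise. Such a vertex is called *shared*.

Let $P^+$ be the union of the copies $e_\lambda(P)$, and set $q(e_\lambda(z))=q(z)$. This is well defined, because all coordinates of a shared vertex have the same image. So $P^+$ is a picture. It has three properties.

*First, every $r$-coloring of the faces of $P^+$ is constant on $\{e_\lambda(a):a\in\Sigma\}$ for some $\lambda$.* For $w\in\Sigma^N$ let $f_w=\{(w_1(x),\dots,w_N(x)):x\in A\}$. Then $f_{\lambda[a]}=e_\lambda(a)$. Every word lies on a line, so every $f_w$ is a face. Give $w$ the color of $f_w$ and apply the Hales–Jewett theorem.

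*Second, every copy is an induced subcomplex.* Suppose $e_\lambda(\tau)\subseteq e_\mu(\sigma)$, where $\sigma$ is a face of $P$ and $\mu\neq\lambda$. All vertices of $e_\lambda(\tau)$ are then shared. Compare a coordinate $i$ with $\lambda_i=*$. If $\mu_i=*$ we get $\tau\subseteq\sigma$, and otherwise we get $\tau\subseteq\mu_i$. In both cases $\tau$ is a face of $P$.

*Third, every set $X$ of at most $L+1$ vertices of $P^+$ is tame.* There are three easy cases.

- If $q$ is not injective on $X$, apply (b) to the set $q(X)$ in $Q$.
- If all vertices of $X$ are shared, factor through the simplex $Q[A]$.
- If $X$ lies in one copy, use the second property and the assumption on $P$.

In the remaining case $q$ is injective on $X$, and $X$ contains a private vertex of some copy $e_\lambda(P)$ without lying in that copy. Let $X_1$ be the part of $X$ in this copy. Let $X_2$ be $X$ without the private vertices of this copy. Both are proper subsets of $X$, and every face of $P^+[X]$ lies in one of them. The set $K=X_1\cap X_2$ consists of shared vertices, so $q(K)\subseteq A$ is a face of $Q$.

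By (b) for $Q$, the map $\pi_Q$ on $Q[q(X_i)]$ factors through a homomorphism $\varphi_i$ into a tree-like complex $\Theta_i$. The map $\varphi_i\circ q$ sends $K$ injectively onto a face of $\Theta_i$. Glue $\Theta_1$ and $\Theta_2$ by identifying $\varphi_1(q(z))$ with $\varphi_2(q(z))$ for each $z\in K$. The result is tree-like: connect the two join trees by an edge between nodes whose sets contain the identified faces. The two maps to $\Delta$ agree on the identified vertices, so $X$ is tame.

**Iteration.** Starting from $P_0$, perform this step once for each nonempty face $A$ of $Q$. Let $\Delta'$ be the final picture, and let $\pi=\pi_Q\circ q$. The third property gives (b) for $L+1$.

Given $\gamma$, apply the first property to the steps in reverse order. This yields a copy of $P_0$, compatible with $q$, in which the color of a nonempty face depends only on its image in $Q$. We thus obtain an $r$-coloring of the nonempty faces of $Q$, to which we apply (a) for $Q$. Each face of $Q$ supplied by (a) is the image of a simplex in our copy of $P_0$, and that simplex is the required $\sigma$. ∎

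#### 4.2.4 Main Lemma: Covers of Tree-Like Classes

Two concepts *conflict* at $x$ if both are defined at $x$ and their labels differ. The *conflict digraph* of a class has the points as vertices. For $x\ne x'$, it has an arc $x\to x'$ if some two concepts are both defined at $x$ and conflict at $x'$. If there is no cycle of length two, then any two concepts conflict at no more than one point.

A finite class is *tree-like* if its concepts can be placed on the nodes of a tree, with repetitions allowed, so that their supports form a join tree. We write $c_t$ for the concept at node $t$. Restricting the domain or merging labels keeps a class tree-like and adds no arc to the conflict digraph. Points that lie in no support play no role, and we ignore them.

**Lemma 8 (Main Covering Lemma).** *Let $\mathcal F$ be a tree-like class on $n\ge1$ points with $m\ge2$ labels. Suppose its conflict digraph has no directed cycle of length at most $R$, where $R\ge2$.*

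*(i) $\mathcal F$ has a $1$-list cover of size at most $(m-1)n+1$.*

*(ii) Let $2\le\ell<m$ and $\alpha=1-\log_m\ell$. Let $B\ge2$ be an integer with $2B^2\le R$. There is a random $\ell$-list function that covers each fixed concept with probability at least*
$$\frac1{2m^3B}\;n^{-\alpha-\log_B(2m^3)} .$$

We first treat classes with no cycles at all.

**Claim 9.** *Let $\mathcal F$ be a tree-like class on $n\geq0$ points with $m$ labels whose conflict digraph is acyclic. Let $\ell$ and $\alpha$ be as above.*

*(a) There is a random $\ell$-list function that covers each fixed concept with probability at least $((m-1)n+1)^{-\alpha}$.*

*(b) For any $s\ge1$ concepts, there are at most $s-1$ points at which some two of them conflict.*

*Proof.* We use induction on $n$, the case $n=0$ being trivial. Choose a point $x$ with no incoming arc. Delete every edge of the tree whose two concepts conflict at $x$. The two supports at such an edge have no other common point, since that point would send an arc to $x$. Hence the subtree of each point other than $x$ lies in a single component.

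In each component, the nodes whose concepts are defined at $x$ form a connected set, so they all give $x$ the same label. Assign this label to the component, or an arbitrary label if there is no such node.

For each label $a$, let $\mathcal F_a$ consist of the concepts in the components assigned $a$. Let $X_a$ consist of the points other than $x$ in their supports. The sets $X_a$ partition the points other than $x$. Every concept of $\mathcal F_a$ is supported in $X_a\cup\{x\}$ and has value $a$ or $\star$ at $x$. The class $\mathcal F_a|_{X_a}$ is tree-like, since its components can be joined by arbitrary edges. So the induction hypothesis applies to it.

(a) Put $N=(m-1)n+1$ and $N_a=(m-1)|X_a|+1$. Then $\sum_aN_a=N$. The numbers $p_a=(N_a/N)^\alpha$ lie in $[0,1]$, and by concavity
$$\sum_ap_a\le m^{1-\alpha}=\ell .$$
Hence there is a random set of at most $\ell$ labels that contains each $a$ with probability $p_a$. To obtain one, place disjoint intervals of lengths $p_a$ in $[0,\ell)$ and select those that meet a uniformly random shift of $\mathbb Z$.

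Use this set at $x$. Independently, use the function given by induction on each $X_a$. A concept of $\mathcal F_a$ is covered with probability at least $p_aN_a^{-\alpha}=N^{-\alpha}$.

(b) Assign each of the $s$ concepts to one class $\mathcal F_a$ containing it, and suppose $g$ classes are used. By induction there are at most $s-g$ conflict points other than $x$. The point $x$ is a conflict point only if $g\ge2$. In either case the total is at most $s-1$. ∎

*Proof of Lemma 8.* (i) Root the tree and order the points $x_1,\dots,x_n$ by nondecreasing depth of $\operatorname{top}(x_i)$. We build a cover on $\{x_1,\dots,x_i\}$ one point at a time, starting from the empty function.

At step $i$ let $c^*=c_{\operatorname{top}(x_i)}$, and let $h^*$ be a current function that covers $c^*$ on the earlier points. Extend every current function by the value $c^*(x_i)$. Then add the $m-1$ other extensions of $h^*$.

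Concepts with value $c^*(x_i)$ or $\star$ at $x_i$ remain covered. Any other concept $c$ conflicts with $c^*$ at $x_i$, and therefore nowhere else. By $(\dagger)$, all earlier points of $\operatorname{supp}(c)$ lie in $\operatorname{supp}(c^*)$. So one of the added functions covers $c$. After $n$ steps we have at most $(m-1)n+1$ functions.

(ii) We prove by induction on $j$ that, on fewer than $B^j$ points, probability $(2m^3B^\alpha)^{-j}$ is achievable. Taking $j=\lfloor\log_Bn\rfloor+1$ then gives the statement. An empty domain is trivial, which settles $j=0$. Assume $1\le n<B^j$.

*Cutting the tree.* Root the tree, and charge each point to one node of its subtree. Repeatedly choose a deepest node such that it and its remaining descendants carry more than $n/B$ charges. Mark this node, and remove it along with its descendants. Fewer than $B$ nodes get marked, and at least one does.

Let $Z$ be the closure of the marked nodes under lowest common ancestors, so that $|Z|<2B$. Each component of the original tree minus $Z$ carries at most $n/B$ charges. Each component also has at most two neighbors in $Z$. Indeed, it has at most one above it, and two below it would have their lowest common ancestor inside the component.

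Let $U=\bigcup_{z\in Z}\operatorname{supp}(c_z)$. Let $W\subseteq U$ be the set of points at which two of the concepts $c_z$, $z\in Z$, conflict. We define the random function independently on three regions. Fix a concept $c_t$.

*The region $W$.* Each pair of concepts conflicts at most once, so $|W|<2B^2\le R$. The conflict digraph of $\mathcal F|_W$ is therefore acyclic. Claim 9(b) now improves the bound to $|W|<2B$. By Claim 9(a), we cover $c_t$ on $W$ with probability at least
$$(2mB)^{-\alpha}\ge(2mB^\alpha)^{-1}.$$

*The region $U\setminus W$.* At each point $x$ of this region, the concepts $c_z$ with $z\in Z$ that are defined at $x$ agree on a label $a(x)$. Let the list consist of $a(x)$ and $\ell-1$ other labels, chosen uniformly and independently for each $x$.

We claim that $c_t$ takes a label other than $a(x)$ at no more than two of these points. This is clear if $t\in Z$. Otherwise $t$ lies in a component $\Gamma$. For $x\in U\cap\operatorname{supp}(c_t)$, the subtree of $x$ contains $t$ and meets $Z$. It therefore contains one of the at most two neighbors of $\Gamma$ in $Z$. The concept $c_t$ conflicts with each of these neighbors at most once, which proves the claim. So $c_t$ is covered on $U\setminus W$ with probability at least $m^{-2}$.

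*The remaining points.* The subtree of a point outside $U$ lies in a single component. Let $X_\Gamma$ be the set of such points for the component $\Gamma$. Then $|X_\Gamma|\le n/B<B^{j-1}$. Apply the induction hypothesis to $\mathcal F|_{X_\Gamma}$ for each $\Gamma$. The support of $c_t$ meets at most one $X_\Gamma$, so $c_t$ is covered outside $U$ with probability at least $(2m^3B^\alpha)^{-(j-1)}$.

Multiplying the three probabilities completes the induction. ∎

#### 4.2.5 Proof of Theorem 3

**Pulling back the hat class.** Let $\mathcal H$ be the hat class of a digraph $G$, and let $\Delta$ be the complex of all subsets of its supports. Given a homomorphism $p:\Theta\to\Delta$, we define a class $\mathcal H[\Theta]$ on the vertices of $\Theta$. For each face $\sigma$ and each $y$ with $p(\sigma)\subseteq\operatorname{supp}(c_y)$, it contains the concept that equals $c_y\circ p$ on $\sigma$ and $\star$ elsewhere. A vertex $x$ inherits the player and the view of $p(x)$. Distinct vertices of a face have distinct players.

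Two facts are immediate.

- We have $\mathcal H[\Theta]|_X=\mathcal H[\Theta[X]]$.
- If a homomorphism $\varphi:\Theta'\to\Theta$ commutes with the maps to $\Delta$, then composition with $\varphi$ turns a cover of $\mathcal H[\Theta]$ into a cover of $\mathcal H[\Theta']$.

**Lemma 10.** *Suppose $G$ has no directed cycle of length at most $R$, where $R\ge2$. Suppose $\Theta$ is tree-like with $n\ge1$ vertices. Then:*

1. *$\mathcal H[\Theta]$ is tree-like.*
2. *Its conflict digraph has no directed cycle of length at most $R$.*
3. *It has a subfamily of at most $(k+1)n^2$ concepts such that every concept is a restriction of one of them.*

*Proof.* For Item 1, take a join tree of $\Theta$ and place at each node $t$ a concept with support $\beta_t$. Attach every other concept as a leaf to a node whose set contains its support.

For Item 2, note that by (1) each arc of the conflict digraph projects to an arc of $G$. A cycle of length at most $R$ would project to a closed walk of the same length.

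For Item 3, by $(\dagger)$ every face lies in one of the $n$ sets $\beta_{\operatorname{top}(x)}$. For each such set $\beta$, fix $y$ with $p(\beta)\subseteq\operatorname{supp}(c_y)$. Let $c$ be a concept supported in $\beta$ that is not a restriction of $c_y\circ p$. Then $c$ gives a label $a\ne y_v$ to the vertex of some player $v$.

By (1), each other player $u$ in the support of $c$ satisfies $u\to v$. Hence $v\not\to u$, and by (1) again $c$ gives the vertex of $u$ the label $y_u$. Let $y'$ be $y$ with its entry at $v$ changed to $a$. No player in the support of $c$ sees this change, so $c$ is a restriction of $(c_{y'}\circ p)|_\beta$. There are at most $kn$ choices of $(v,a)$ for each $\beta$. Altogether $n(1+kn)\le(k+1)n^2$ concepts suffice. ∎

**The construction.** For each $d\ge2$, let $\mathcal H_d$ be the hat class of Lemma 6 with $R=d$. Let $\Delta_d$ be its complex and $M_d$ the number of its hat colorings.

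A *table* on a face $A$ of $\Delta_d$ assigns a subset of $\mathcal Y$ of size at most $k$ to each triple $(S',b,x)$. Here $S'$ is a sequence of at most $d$ labeled points of $A$, $b$ is a string of at most $d$ bits, and $x\in A$. Let $r_d$ be the total number of tables on all faces, which is finite.

Apply Lemma 7 to $\Delta_d$ with $r=r_d$ and $L=2^{M_d}$, obtaining $\pi:\Delta_d'\to\Delta_d$. Let $\mathcal F_k$ be the union of the classes $\mathcal H_d[\Delta'_d]$, placed on disjoint domains that we call *levels*. Each concept is undefined outside its own level. The domain of $\mathcal F_k$ is countable.

**Incompressibility.** Suppose $\rho$ is a $k$-list scheme of size $d\ge2$ for $\mathcal F_k$. The map $\pi$ identifies each face $\tau$ of $\Delta_d'$ with $\pi(\tau)$. So the values $\rho(S',b)(x)$, with $x$ and all points of $S'$ in $\tau$, form a table on $\pi(\tau)$. Color $\tau$ by this table, and let $\chi$ be the coloring from Lemma 7(a). Then $\chi(A)$ is a table on $A$ for every nonempty face $A$.

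Define a reconstruction map $\rho_0$ for $\mathcal H_d$ as follows. Given $(S',b)$ and $x$, let $A$ consist of $x$ and the points of $S'$. If $A$ is a face, let $\rho_0(S',b)(x)$ be the corresponding entry of $\chi(A)$. Otherwise choose it arbitrarily.

Let $S$ be a sample realizable by $\mathcal H_d$. Its points form a face. Lift this face to the face $\sigma$ supplied by Lemma 7(a), keeping the labels. The lifted sample is realizable by $\mathcal F_k$, so it compresses under $\rho$ to some $(S',b)$.

For $x\in\sigma$, let $\tau\subseteq\sigma$ consist of $x$ and the points of $S'$. The color of $\tau$ is $\chi(\pi(\tau))$, and therefore
$$\rho_0(\pi(S'),b)(\pi(x))=\rho(S',b)(x).$$
So $\rho_0(\pi(S'),b)$ is correct on $S$. Thus $\rho_0$ is a scheme of size $d$ for $\mathcal H_d$, contrary to Lemma 6.

**Covers.** With Theorem 4 in mind, we treat two classes together. Let $\mathcal F$ be either $\mathcal F_k$, with $m=k+1$, or the class obtained from it by changing every label $0$ to $1$, with $m=k\ge2$. We show that
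$$\mathtt C_{\mathcal F}(n,1)\le(m-1)n+1,\qquad \mathtt C_{\mathcal F}(n,\ell)\le n^{1-\log_m\ell+o(1)}\quad(2\le\ell<m). \tag{3}$$

Every concept lives on one level. We can therefore merge the $i$-th functions of the covers of different levels into a single function. So it suffices to bound, uniformly in $d$, the cover size on a set $X$ of at most $n$ points in level $d$.

The whole level is covered by $M_d$ functions, one for each hat coloring: give each point the color of its player, merging $0$ into $1$ if needed. If $|X|>2^{M_d}$, this cover has size less than $\log_2n$, which is enough for both bounds.

Now suppose $|X|\le2^{M_d}$. By Lemma 7(b), the map $\Delta_d'[X]\to\Delta_d$ factors through a tree-like complex $\Theta$. After restricting $\Theta$ to the image of $X$, it has at most $n$ vertices. It suffices to cover $\mathcal H_d[\Theta]$, with labels merged if needed. Lemma 10 and Lemma 8(i) give the first bound in (3).

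For the second bound, fix an integer $B\geq2$. The finitely many levels with $d<2B^2$ have covers of bounded size. For $d\ge2B^2$, let $\eta$ be the probability bound in Lemma 8(ii), and draw
$$\big\lceil \eta^{-1}\big(1+\ln((k+1)n^2)\big)\big\rceil$$
independent copies of its random function. By a union bound, with positive probability they cover the whole subfamily in Lemma 10, and hence all concepts. Consequently
$$\mathtt C_{\mathcal F}(n,\ell)=O_{k,B}\Big(n^{1-\log_m\ell+\log_B(2m^3)}\log(2n)\Big).$$
The class $\mathcal F$ does not depend on $B$, and $\log_B(2m^3)\to0$ as $B\to\infty$. This proves (3).

Taking $m=k+1$ gives the upper bounds in Items 2 and 3 of Theorem 3. The matching lower bounds follow from Theorem 2, since $\mathcal F_k$ is not $k$-list compressible.

**Learnability.** Let $x$ be a test point with player $v$. If $x$ occurs in the sample, predict its recorded label. Otherwise, if some sample point of the same level has a view that shows the hat of $v$, predict the color shown. In the remaining case predict $0$.

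On realizable data the first two rules are never wrong. Consider $n+1$ examples realized by one concept, each predicted from the other $n$. At most one of them reaches the third rule, since two such examples would have distinct players $u,v$ with $u\to v\to u$. By exchangeability, the expected error after $n$ examples is at most $1/(n+1)$. ∎

#### 4.2.6 Proof of Theorems 1 and 4

Let $\mathcal C_k$ be obtained from $\mathcal F_k$ by replacing every $\star$ with the existing label $0$. This is a variant of the minimal disambiguation of [HMW24], which uses a new label.

Every sample realizable by $\mathcal F_k$ is realizable by $\mathcal C_k$. Hence $\mathcal C_k$ is not $k$-list compressible.

To learn $\mathcal C_k$, run the learner above on the examples with nonzero labels and add $0$ to its prediction. These examples are realizable by $\mathcal F_k$, and an example labeled $0$ is never misclassified. The same argument bounds the expected error of this $2$-list learner by $1/(n+1)$.

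Finally, let $\mathcal F$ be the class with $m=k$ labels in (3). Take an $(\ell-1)$-list cover of $\mathcal F$ and add $0$ to every list. The result is an $\ell$-list cover of $\mathcal C_k$, so (3) gives both bounds in Theorem 4. Theorem 1 is the case $k=2$. ∎

**Remark (Linear covers and logarithmic compression).** Learnability and the linear covering bounds used only $R\ge2$. For $R=2$, the digraph $G_0$ in Lemma 6 can be a tournament on $O(d^22^d)$ vertices [Erd63], and (2) holds with $t=O_k(d^2)$. The hard samples of level $d$ then have $2^{d+O_k(\log d)}$ examples, and lifting does not change their size. With this choice at every level, the bounds $kn+1$ and $(k-1)n+1$ still hold, while samples of size $s$ require compression size $(1-o(1))\log_2s$. So linear covers do not improve even the order of the general $O(\log s)$ upper bound of [HMW24].

## 5 Total Classes and Open Questions

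For $k\ge2$, let $\gamma_k$ be the infimum of those $\gamma$ for which some total class satisfies $\mathtt C_{\mathcal C}(n,k)=O(n^\gamma)$ and is not $k$-list compressible. Theorems 2 and 4 give
$$1-\log_{k+1}k\ \le\ \gamma_k\ \le\ 1-\log_k(k-1).$$
Hence $\gamma_k=(1+o(1))/(k\ln k)$ as $k\to\infty$, but a gap remains for each fixed $k$.

**Open Question 1.** What is $\gamma_k$? In particular, is every total class with $\mathtt C_{\mathcal C}(n,2)=o(n)$ $2$-list compressible?

Lemma 8(ii) loses a constant factor in each round of its recursion. This is the main source of the $o(1)$ term in Theorem 3.

**Open Question 2.** For $2\le\ell\le k$, is there a partial class with $\mathtt C_{\mathcal F}(n,\ell)\le n^{\alpha(k,\ell)}(\log n)^{O(1)}$ that is not $k$-list compressible?
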